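# Enrollment order identifies contamination in egocentric-network randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In an egocentric-network randomized trial (ENRT), each alter enrolls through one ego, and its edges to other egos go unrecorded. These edges bias estimates of the indirect effect, and existing corrections require sensitivity parameters or validation data. We show that neither is needed if egos recruit in random order and each alter joins the first of its egos to recruit. Being recruited late then has exactly the same distribution as being unexposed. On every network, this gives an unbiased estimator of the average exposure probability and a conservative estimator of its variance. If each alter has a bounded number of missing edges, weighting by enrollment order gives an unbiased estimator of the indirect effect under arbitrary effect heterogeneity. If only the total number of missing edges is bounded, we determine the minimax error, including its asymptotic constant. It exceeds the minimax error of an analyst who knows the entire network by a factor strictly between $2$ and $\pi$. We also determine the minimax exponent when the number of missing edges per alter has an exponential moment.

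## 1 Introduction

Peer interventions are meant to affect people who do not receive them. An ENRT measures this effect without mapping a population's network. Researchers enroll egos, ask them to recruit their contacts as alters, and randomize treatment among the egos (Latkin et al., 2009; Buchanan et al., 2018).

An alter can enroll only once. The observed ego-networks are therefore disjoint even when alters know several egos, and an alter in a control ego-network may be exposed through an unrecorded edge. Weinstein and Nevo (2026) derived the resulting bias and a correction based on the alters' exposure probabilities. They vary these probabilities in a sensitivity analysis or calibrate them with a recall survey. Chao et al. (2023) use validation data to correct for misclassified membership in non-overlapping networks.

In this paper, we ask whether the rule that hides these edges also leaves a usable trace of them. When egos share contacts, those who recruit late find some of their contacts already enrolled. Suppose that the order is random and that a fraction $p$ of the egos is treated. An alter is unexposed when all its egos avoid the treated fraction. It is recruited late when all its egos avoid the earliest fraction $p$. The two events have the same probability, and the second is observed.

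This observation gives a simple bias correction with valid confidence intervals. It also identifies the indirect effect when effects are related to the number of missing edges. Our main result, Theorem 1, measures how much information the order carries. Under a bound on the total number of missing edges, no estimator is uniformly consistent with fixed recruitment. With random order, the minimax error is asymptotically within a factor $\pi$ of that attainable with the network known.

Several lines of work are related. First, depletion of a population underlies removal sampling (Moran, 1951). The closest use of recruitment timing is by Crawford (2016), who reconstructs hidden edges in respondent-driven sampling from reported degrees and a waiting-time model. The facts that a random minimum carries information about the size and overlap of sets are due to Cohen (1997) and Broder (1997). To our knowledge, these ideas have not been connected to exposure probabilities in a trial. Second, experiments on unknown networks have been analyzed using baseline information (Yu et al., 2022) or polynomial extrapolation across treatment rounds (Cortez et al., 2022). We use one round and one outcome per alter. Third, recent design-based minimax theory treats the interference network as given (Kandiros et al., 2026; Karwa and Airoldi, 2026), whereas we compute the cost of not observing it. Finally, our extrapolation problem resembles the unseen-species problem (Good and Toulmin, 1956), although we observe only first discoveries. The general method of combining duality with complex analysis comes from Polyanskiy and Wu (2019), building on Donoho and Liu (1991).

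Section 2 describes the design. Section 3 develops the estimators, and Section 4 gives the minimax results. Section 5 considers incomplete recruitment, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Egocentric-network randomized trials with random order

### 2.1 Setup and recruitment process

There are $n_e$ egos and $n_a$ alters. Alter $i$ is adjacent to a fixed, unobserved set $H_i$ of $k_i\ge1$ egos and enrolls through one of them, $e(i)$. The number of missing alter–ego edges is $m^a=\sum_i(k_i-1)$.

**Assumption 1 (Random order, first-come recruitment).** Egos receive independent $\mathrm{Uniform}(0,1)$ priorities $T_j$, and $e(i)=\arg\min_{j\in H_i}T_j$.

Researchers can randomize the order, for example, by releasing recruitment coupons in a random sequence. If egos already arrive in a uniformly random order, sorted uniform draws can serve as their priorities. The substantive requirement is that a contact who is willing to enroll does so through its earliest ego. Contacts who would never enroll lie outside the sample. Egos who recruit nobody remain in the trial.

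Write $t_i=T_{e(i)}$ and $u_i=1-t_i$. Let $C_j=\{i:e(i)=j\}$ be the observed ego-network of $j$, and put $Q=\sum_j|C_j|^2$. Thus $Q/n_a$ is the average size of the ego-network to which an alter belongs.

### 2.2 Experimental design, potential outcomes, and causal estimands

We use the design and exposure mapping of Weinstein and Nevo (2026).

**Assumption 2 (Bernoulli design).** The egos' treatments $Z_j$ are independent $\mathrm{Bernoulli}(p)$ variables, independent of the priorities. Here $0<p<1$, and $q=1-p$.

**Assumption 3 (Exposure mapping and consistency).** Let $F_i=\max_{j\in H_i}Z_j$. The observed outcome is $Y_i=Y_i(0,F_i)$, where $Y_i(0,0)$ and $Y_i(0,1)$ are fixed numbers in $[0,1]$.

All randomness comes from $(T,Z)$. The analyst observes $T$, $Z$, and the pairs $(e(i),Y_i)$. Define
$$y_i=Y_i(0,1),\qquad \tau_i=Y_i(0,1)-Y_i(0,0),\qquad U_i=1-F_i,$$
so that $Y_i=y_i-\tau_iU_i$. The exposure probability is $\pi_i^a=1-q^{k_i}$, with sample average $\bar\pi^a$. We consider the average indirect effect and the average indirect effect among unexposed alters,
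$$IE=\frac1{n_a}\sum_i\tau_i,\qquad IE_U=\frac{\sum_i\tau_iU_i}{\sum_iU_i}.$$

The naive Horvitz–Thompson estimator averages the terms
$$r_i=\frac{Z_{e(i)}Y_i}{p}-\frac{(1-Z_{e(i)})Y_i}{q}
=\frac{(Z_{e(i)}-p)y_i}{pq}+\frac{\tau_iU_i}{q}.\tag{1}$$
Their conditional means are $\mathbb E[r_i\mid T]=q^{k_i-1}\tau_i$. Weinstein and Nevo remove this attenuation with postulated weights $q/(1-\pi_i^a)$.

## 3 Bias correction using the enrollment order

### 3.1 Exposure probability

Call alter $i$ *late* if $t_i>p$. Let $V_i=\mathbb I\{t_i>p\}$ and $L=\sum_iV_i$, and define
$$\widehat\pi^a=1-\frac{L}{n_a},\qquad \widehat\sigma_L^2=q\sum_{j:T_j\le p}|C_j|^2.$$

**Proposition 1.** *Under Assumptions 1–3, the vector $(V_i)$ is an independent copy of $(U_i)$. On every network,*
$$\mathbb E\widehat\pi^a=\bar\pi^a,\qquad \operatorname{Var}(L)\le\mathbb E\widehat\sigma_L^2.$$
*The variance bound is an equality when there is no contamination.*

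The variance bound needs no knowledge of the missing edges because alters who share egos are sometimes recruited together. The observed network sizes therefore account for their dependence. Without contamination, the sizes do not depend on $T$, so permuting the priorities also gives an exact test of $m^a=0$.

### 3.2 Indirect effect among unexposed alters

Let $\bar Y_z$ be the mean outcome of the $N_z$ alters whose recruiting ego has treatment $z$. Define
$$\widehat{IE}_U=\frac{N_0}{L}(\bar Y_1-\bar Y_0).$$
For example, if $p=1/2$ and 41% of the alters are late, the difference in means is multiplied by about $1.22$. For inference, put
$$\widehat\sigma_A^2=\frac q{p^2}\sum_{j:Z_j=1}\Big\{\sum_{i\in C_j}(Y_i-\bar Y_1)\Big\}^2,\qquad
\widehat{se}=\frac{\widehat\sigma_A+\sqrt2\,|\widehat{IE}_U|\,\widehat\sigma_L}{L}.$$
Let $\bar y=n_a^{-1}\sum_iy_i$ and $S_j=\sum_{i\in C_j}(y_i-\bar y)$.

**Proposition 2.** *Under Assumptions 1–3, let $n_a\to\infty$. Suppose that each ego is adjacent to at most $b$ alters, for a fixed $b$, and that $\bar\pi^a$ is bounded away from one. Then $\widehat{IE}_U$ and $IE_U$ both equal*
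$$\theta+O_P(n_a^{-1/2}),\qquad\text{where}\quad\theta=\frac{\sum_i(1-\pi_i^a)\tau_i}{\sum_i(1-\pi_i^a)}.$$
*If also $\liminf n_a^{-1}\mathbb E\sum_jS_j^2>0$, then for every $z>0$,*
$$\liminf\Pr\big(|\widehat{IE}_U-IE_U|\le z\,\widehat{se}\big)\ge2\Phi(z)-1.$$

The analyst need not know $b$, and the $k_i$ may be unbounded. If $\tau_i$ and $\pi_i^a$ have zero empirical covariance, then $\theta=IE$.

### 3.3 Indirect effect

We now allow any relation between effects and exposure probabilities. Since $\Pr(u_i\le x)=x^{k_i}$, equation (1) gives
$$\mathbb E\Big[\frac q{n_a}\sum_ir_i\mathbb I\{u_i\le x\}\Big]=\frac1{n_a}\sum_i\tau_i(qx)^{k_i},\qquad0\le x\le1.$$
One trial thus estimates the polynomial $n_a^{-1}\sum_i\tau_iz^{k_i}$ throughout $[0,q]$. The naive estimator uses only its value at $q$, while $IE$ is its value at $1$.

For a bounded measurable function $v$ on $[0,1]$ that vanishes on $(q,1]$, let
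$$\lambda_k(v)=\int_0^qv(x)\,kx^{k-1}dx$$
and define
$$\widehat{IE}_v=\frac q{n_a}\sum_iv(qu_i)\,r_i,\qquad
\widehat{IE}^{+}_v=\widehat{IE}_v+\frac1{n_ap}\sum_i\{1-v(u_i)\}Z_{e(i)}\big(Y_i-\tfrac12\big).$$
The second estimator replaces the unrecovered part of $Y_i(0,0)$ by the midpoint of its range.

**Proposition 3.** *Under Assumptions 1–3, on every network,*
$$\mathbb E\widehat{IE}_v=\frac1{n_a}\sum_i\lambda_{k_i}(v)\tau_i,\qquad
\mathbb E\widehat{IE}^+_v-IE=\frac1{n_a}\sum_i\{1-\lambda_{k_i}(v)\}\big\{Y_i(0,0)-\tfrac12\big\}.$$
*Both estimators have standard deviation at most $n_a^{-1}(1+4\|v\|_\infty)\sqrt{q\,\mathbb EQ/p}$.*

Let $P_0,P_1,\ldots$ be the orthonormal Legendre polynomials on $[0,q]$, with positive leading coefficients. On that interval, set
$$v_D=\sum_{l=0}^D\Big(\int_0^1P_l\Big)P_l.$$

**Corollary 1.** *For every $k$, the weight $\lambda_k(v_D)$ is nondecreasing in $D$. It equals $q^{k-1}$ at $D=0$ and equals $1$ for $D\ge k-1$. Hence $\widehat{IE}_{v_D}$ is unbiased for $IE$ if no alter has more than $D$ missing edges.*

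For fixed $D$ and $\mathbb EQ=O(n_a)$, its standard deviation is $O(n_a^{-1/2})$.

**Example 1.** Suppose that $p=1/2$ and each alter has at most one missing edge. Then $n_a^{-1}\sum_i(4-6t_i)r_i$ is unbiased for $IE$, however many alters have such an edge and whichever alters they are.

## 4 Minimax estimation of the indirect effect

The weights $v_D$ grow rapidly with $D$, so large degrees force a trade-off between bias and variance. We now determine the best possible trade-off among all estimators.

For a class $\mathcal C$ of networks and potential outcomes, define
$$\mathcal E_{\rm ord}(\mathcal C)=\inf_{\widehat{IE}}\sup_{\mathcal C}\mathbb E|\widehat{IE}-IE|,$$
where the infimum is over all functions of the observed data. Define $\mathcal E_{\rm net}(\mathcal C)$ in the same way for an analyst who also knows every $H_i$.

Throughout this section, $p$ and $s>1$ are fixed, and $n_a\to\infty$ with $\limsup n_a/n_e<s-1$. Every class includes the restriction $\mathbb EQ\le sn_a$, which holds, for example, if no ego is adjacent to more than $s$ alters.

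### 4.1 A bound on the total number of missing edges

For fixed $\mu>0$, let $\mathcal C_\mu$ be the class with $m^a\le\mu n_a$. Write $\operatorname{AGM}$ for the arithmetic–geometric mean.

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathcal E_{\rm ord}(\mathcal C_\mu)\sim\frac{\pi p}{2\operatorname{AGM}(1,q)}\,\frac{\mu}{\log n_a},\qquad
\mathcal E_{\rm net}(\mathcal C_\mu)\sim\frac{\log(1/q)}2\,\frac{\mu}{\log n_a}.$$
*Consequently, for every $p$ and $\mu$,*
$$2<\lim\frac{\mathcal E_{\rm ord}(\mathcal C_\mu)}{\mathcal E_{\rm net}(\mathcal C_\mu)}<\pi.$$
*Estimators of the form $\widehat{IE}^+_v$ attain the first constant. That constant is unchanged if the analyst is also told every true exposure $F_i$.*

At $p=1/2$, the ratio is about $3.11$. The logarithmic rate arises even with a known network, because alters with more than $\log n_a/\log(1/q)$ egos are essentially never seen unexposed. Replacing the network by the enrollment order lowers this critical degree only by a constant factor.

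For comparison, the next result confirms that some additional information is necessary.

**Proposition 4.** *Replace Assumption 1 by fixed recruitment, in which $e(i)$ is an arbitrary fixed member of $H_i$. Then the minimax error over $\mathcal C_\mu$ is bounded away from zero.*

### 4.2 An exponential moment

Lighter degree tails permit polynomial rates. For $0<r<1$ and $r\le x\le1$, define
$$K(r)=\int_r^1\frac{dt}{\sqrt{t(t-r)(1-rt)}},\qquad
\omega_r(x)=\frac1{K(r)}\int_x^1\frac{dt}{\sqrt{t(t-r)(1-rt)}}.\tag{2}$$
For fixed $R,\Gamma>1$, let $\mathcal C_{R,\Gamma}$ be the class with $n_a^{-1}\sum_iR^{k_i-1}\le\Gamma$.

**Theorem 2.** *Under Assumptions 1–3, with $\gamma=\omega_{q/R}(1/R)\in(0,1)$,*
$$n_a^{-\gamma/2-o(1)}\le\mathcal E_{\rm ord}(\mathcal C_{R,\Gamma})\le O(n_a^{-\gamma/2}).$$

As $R\to\infty$, both integrals defining $\gamma$ equal $\log R+O(1)$, so $\gamma\to1$. The error is therefore at most $n_a^{-1/2+o(1)}$ when every exponential moment is bounded, as with Poisson degree tails.

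## 5 Incomplete recruitment

Egos may fail to recruit some available contacts. We consider two departures from first-come recruitment, keeping the random priorities and Assumptions 2–3.

**Proposition 5.**

*(a) Suppose that alter $i$ joins the earliest ego in an arbitrary fixed nonempty subset of $H_i$. Then $p\le\mathbb E\widehat\pi^a\le\bar\pi^a$. Moreover, $\mathbb E\widehat{IE}_{v_D}=n_a^{-1}\sum_i\ell_i\tau_i$, with $q^{k_i-1}\le\ell_i\le1$.*

*(b) Suppose that each edge is available for recruitment independently with known probability $\alpha>p$. A contact joins its earliest available ego, if it has one. Summing over enrolled alters, define*
$$N^*=q\sum_ir_i\,\mathbb I\Big\{t_i<\frac{\alpha-p}{\alpha q}\Big\},\qquad L^*=\sum_i\mathbb I\Big\{t_i>\frac p\alpha\Big\}.$$
*Then, summing over all contacts,*
$$\mathbb EN^*=\sum_i\{q^{k_i}-(1-\alpha)^{k_i}\}\tau_i,\qquad \mathbb EL^*=\sum_i\{q^{k_i}-(1-\alpha)^{k_i}\}.$$

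Under (a), each alter's weight lies between its naive value and the correct value of one. The correction may be incomplete, but these weights never overshoot. Under (b), $\mathbb EN^*/\mathbb EL^*$ is an average of indirect effects with positive weights summing to one. The only external input is the recruitment probability $\alpha$.

## 6 Discussion

Under first-come recruitment, randomizing the order in which egos recruit makes the average exposure probability estimable. Propositions 1 and 2 are the simplest tools for practice. The minimax results describe the additional cost of allowing effects to vary arbitrarily with the number of missing edges.

There are several limitations. Outcomes must not depend on when or through whom an alter enrolled, which is most plausible when recruitment ends before the intervention begins. Egos without alters must be retained, so the results do not apply directly to trials such as HPTN 037 that required at least one recruit. If every duplicate invitation can be logged, the edges should be recorded directly. Our method is intended for settings where contacts who have already enrolled do not come back. We have not studied finite-sample performance by simulation or on trial data. Finally, the method does not address ego–ego edges, so the direct effect still requires a sensitivity analysis such as that of Weinstein and Nevo (2026).

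## Appendix A: Proofs and technical details

We write $N=n_a$ and $n=n_e$. Constants $C$ do not depend on $N$ or $n$.

### A.1 Proof of Proposition 1

We have $V_i=\prod_{j\in H_i}\mathbb I\{T_j>p\}$ and $U_i=\prod_{j\in H_i}(1-Z_j)$. These are the same function of two independent $\mathrm{Bernoulli}(q)$ vectors. This proves the distributional claim and unbiasedness.

For alters $i,l$, possibly equal, put $a=|H_i\cap H_l|$ and $h=|H_i\cup H_l|$. They have the same recruiter exactly when the earliest ego of the union lies in the intersection. The identity of that ego is uniform and independent of its priority. Hence
$$\Pr\{e(i)=e(l)\}=\frac ah,\qquad\Pr\{e(i)=e(l),\ t_i\le p\}=\frac ah(1-q^h).\tag{A.1}$$
In particular, $\mathbb EQ=\sum_{i,l}a/h$. Since $1-q^a\le ap$ and $hpq^{h-1}\le1-q^h$,
$$0\le\operatorname{Cov}(V_i,V_l)=q^h(1-q^a)\le apq^h\le q\,\frac ah(1-q^h).\tag{A.2}$$
Summing over $i,l$ gives the variance bound. Without contamination, every pair has $a=0$ or $a=h=1$, and the upper bounds are equalities. ∎

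### A.2 Proof of Proposition 2

**Expansion.** Let $M=\sum_iU_i$ and $A=p^{-1}\sum_j(Z_j-p)S_j$. Since $\sum_jS_j=0$,
$$N_0(\bar Y_1-\bar Y_0)=N\bar Y_1-\sum_iY_i=\frac{Np}{N_1}A+\sum_i\tau_iU_i.$$
Because $Q\le bN$, the variables $N_1$ and $A$ have variance $O(N)$. By (A.2), so do $L$, $M$ and $\sum_i\tau_iU_i$. Also, $\mathbb EL=\mathbb EM$ is of order $N$. All denominators are therefore positive with probability tending to one, and the first claim follows. Moreover,
$$L(\widehat{IE}_U-IE_U)=W+O_P(1),\qquad W=A+\theta(M-L).$$
Put $\sigma_A^2=(q/p)\mathbb E\sum_jS_j^2$ and $\sigma_L^2=\mathbb E\widehat\sigma_L^2$. Proposition 1 gives
$$\operatorname{sd}(W)\le\sigma_A+\sqrt2\,|\theta|\sigma_L.\tag{A.3}$$

**Variance estimation.** Consider $\sum_jf_j(C_j,T_j,Z_j)$, where the $f_j$ are uniformly bounded and vanish when $C_j$ is empty. Resampling $(T_j,Z_j)$ changes at most $b+1$ terms. It changes none if $C_j$ is empty both before and after resampling. The Efron–Stein inequality gives
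$$\operatorname{Var}\Big(\sum_jf_j\Big)\le C\sum_j\Pr(C_j\ne\emptyset)\le CN.\tag{A.4}$$
Together with $\bar Y_1-\bar y=o_P(1)$, this shows that $\widehat\sigma_A^2=\sigma_A^2+o_P(N)$ and $\widehat\sigma_L^2=\sigma_L^2+o_P(N)$.

**Normal approximation.** Let $M'$ and $L'$ omit the alters with $k_i>k_0=\lceil2\log N/\log(1/q)\rceil$. Each omitted sum has $L^2$ norm at most $Nq^{k_0/2}\le1$. We may thus replace $W$ by $W_1+W_2$, where
$$W_1=A+\theta(M'-\mathbb EM'),\qquad W_2=-\theta(L'-\mathbb EL').$$
Given $T$, the variable $W_1$ is a sum of $N$ bounded centered terms, with dependency neighborhoods of size at most $\Delta=bk_0$. The same holds unconditionally for $W_2$.

For such a sum with variance $\sigma^2$, Ross (2011, Theorem 3.6) bounds the Wasserstein distance between the standardized sum and a standard normal variable by $C(\Delta^2N/\sigma^3+\Delta^{3/2}\sqrt N/\sigma^2)$. This tends to zero if $\sigma^2\ge N^{0.9}$. Otherwise, the sum divided by $\sqrt N$ tends to zero in $L^2$. In both cases, the sum divided by $\sqrt N$ is within $o(1)$ of a centered normal law with variance $\sigma^2/N$, uniformly.

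Furthermore,
$$\operatorname{Var}(W_1\mid T)=\frac qp\sum_jS_j^2+\frac{2\theta}p\sum_jS_j\operatorname{Cov}(Z_j,M')+\theta^2\operatorname{Var}(M').$$
Since $|\operatorname{Cov}(Z_j,M')|\le b$, (A.4) shows that this differs from its mean by $o_P(N)$. The variable $W_2$ is a function of $T$, and $\mathbb E[W_1\mid T]=0$. Conditioning on $T$ therefore yields
$$\mathbb Ee^{\mathrm ixW/\sqrt N}=e^{-x^2\operatorname{Var}(W)/(2N)}+o(1).$$
Pass to subsequences along which $\theta$ and the normalized variances converge. The coverage claim follows from (A.3) and $\liminf\sigma_A^2/N>0$. ∎

### A.3 Proofs of Proposition 3 and Corollary 1

The density of $u_i$ is $k_ix^{k_i-1}$. Hence $\mathbb Ev(u_i)=\lambda_{k_i}(v)$ and $q^{k_i}\mathbb Ev(qu_i)=\lambda_{k_i}(v)$. Both expectation formulas follow from (1) and $Z_{e(i)}Y_i=Z_{e(i)}y_i$.

Up to a constant, the $i$th summand of $N\widehat{IE}^+_v$ is
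$$(Z_{e(i)}-p)\xi_i+v(qu_i)\tau_iU_i-v(u_i)\big(y_i-\tfrac12\big),$$
where $\xi_i$ is a function of $T$ and $|\xi_i|\le(1+3\|v\|_\infty)/(2p)$. Conditioning on $T$, the sum of the first terms has variance at most $(q/p)(1+3\|v\|_\infty)^2\,\mathbb EQ/4$.

The second term is bounded in absolute value by $\|v\|_\infty U_i$ and depends only on the egos in $H_i$. Two such terms are independent if $a=0$. Otherwise, by (A.2), their covariance is at most
$$2\|v\|_\infty^2q^h\le2\|v\|_\infty^2\,\frac qp\,\frac ah.$$
Their sum thus has variance at most $2\|v\|_\infty^2(q/p)\mathbb EQ$. The third term is bounded by $\|v\|_\infty V_i/2$, giving one quarter of this variance bound. Adding the three standard deviations proves the claim for $\widehat{IE}^+_v$. For $\widehat{IE}_v$, the third term is absent and $|\xi_i|\le\|v\|_\infty/p$.

For the corollary, orthonormality gives $\int_0^qv_Dg=\int_0^1g$ for every polynomial $g$ of degree at most $D$. Thus $\lambda_k(v_D)=1$ for $k\le D+1$. Also, $v_0=1/q$. For $l\ge1$, we have $\int_0^1P_l=\int_q^1P_l>0$, because all zeros of $P_l$ lie in $(0,q)$. Rodrigues' formula and integration by parts give $\int_0^qP_l(x)x^{k-1}dx\ge0$. Every increment in $D$ is therefore nonnegative. ∎

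### A.4 Three lemmas

The first two lemmas reduce estimation to a question about real power series $G(z)=\sum_{k\ge1}c_kz^k$ that are small on $[0,q]$.

**Lemma 1.** *Let $\inf_kw_k>0$ and $\varepsilon>0$. Let $\Omega$ be the supremum of $G(1)$ over polynomials with $G(0)=0$ such that*
$$\sum_kw_k|c_k|\le1,\qquad\int_0^q|G'|\le\varepsilon.$$
*There is a $v$ such that, whenever $N^{-1}\sum_iw_{k_i}\le1$ and $\mathbb EQ\le sN$,*
$$\mathbb E|\widehat{IE}^+_v-IE|\le\frac\Omega2+\Big(1+\frac{4\Omega}\varepsilon\Big)\sqrt{\frac{qs}{pN}}.$$

*Proof.* By homogeneity, every polynomial with $G(0)=0$ satisfies
$$|G(1)|\le\Omega\Big(\sum_kw_k|c_k|+\varepsilon^{-1}\int_0^q|G'|\Big).$$
By the Hahn–Banach theorem, the functional $(c,G')\mapsto G(1)$ extends with this bound to $\ell^1(w)\oplus L^1[0,q]$. Hence
$$G(1)=\sum_k\beta_kc_k+\int_0^qvG',\qquad|\beta_k|\le\Omega w_k,\qquad\|v\|_\infty\le\Omega/\varepsilon.$$
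Taking $G=z^k$ gives $1-\lambda_k(v)=\beta_k$. Now apply Proposition 3. ∎

**Lemma 2.** *Let $G=G_N$ satisfy, for some fixed $q'\in(q,1)$,*
$$\sum_k|c_k|\to0,\quad\sum_kk|c_k|=O(1),\quad\sqrt N\,G(1)\to\infty,\quad N\int_0^{q'}(G')^2\to0.$$
*Independently give each alter type $k$ with probability $|c_k|$, and otherwise call it a background alter. Assign nominal degree $k$ to type $k$ and degree one to background alters. Let $\mathcal C$ be $\mathcal C_\mu$ or $\mathcal C_{R,\Gamma}$. If the nominal degrees satisfy its degree restriction with probability tending to one, then*
$$\mathcal E_{\rm ord}(\mathcal C)\ge(1-o(1))\,G(1)/2,$$
*even when all $F_i$ are observed.*

*Proof.* We construct two priors, indexed by $\pm$. For an alter of nominal degree $k$, let $H_i$ be the set obtained from $k$ independent uniform draws of egos. Set $Y_i(0,1)=1/2$ for everyone. For background alters, draw $Y_i(0,0)$ uniformly from $\{0,1\}$. For type $k$, set $Y_i(0,0)=(1\pm\operatorname{sign}c_k)/2$. The outcome reveals $F_i$, and
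$$IE=\mp G(1)/2+O_P(N^{-1/2}).$$

*The priors lie in the class with probability tending to one.* Actual degrees are at most nominal degrees, so it remains to check the restriction on $\sum_{i,l}a/h$. Diagonal pairs contribute $N$. Distinct background pairs contribute at most the number of ordered pairs whose first draws coincide. That number has mean at most $N^2/n$ and variance $O(N)$. For distinct alters of nominal degrees $k,k'$, (A.1) shows that the prior mean of $a/h$ is at most $\min(k,k')/n$. All remaining pairs thus contribute, in expectation, at most
$$\frac{2N^2}{n}\Big(\sum_k|c_k|\Big)\Big(1+\sum_kk|c_k|\Big)=o(N).$$
The claim follows from $\limsup N/n<s-1$.

*The priors are indistinguishable.* Condition on $(T,Z)$. The observations $(e(i),Y_i)$ are then independent and identically distributed. Observations with $Y_i=1/2$ have the same probabilities under both priors.

Let $n_0$ be the number of untreated egos, and consider the untreated ego $j$ followed in the order by exactly $l$ untreated egos. A type-$k$ alter is unexposed and recruited by $j$ with probability $\{(l+1)/n\}^k-(l/n)^k$. The probabilities of $(j,1)$ under the two priors therefore differ by
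$$\delta_l=G((l+1)/n)-G(l/n),$$
and those of $(j,0)$ differ by $-\delta_l$. For large $N$, background alters give each of these observations probability at least $1/(4n)$. For one alter,
$$\chi^2\le8n\sum_{l<n_0}\delta_l^2\le8\int_0^{n_0/n}(G')^2.\tag{A.5}$$
Since $\Pr(n_0/n\le q')\to1$, the total variation distance between the two laws of the data tends to zero.

Finally, put $\Delta=G(1)/2$. Every estimate $x$ satisfies
$$\min(|x-\Delta|,2\Delta)+\min(|x+\Delta|,2\Delta)\ge2\Delta.$$
Its average truncated loss under the two priors is thus at least $(1-o(1))\Delta$. Replacing $\mp\Delta$ by $IE$ and restricting to $\mathcal C$ changes this loss by $o(\Delta)$. ∎

We next collect the required potential theory. The integral in (2), as a function of its lower limit, extends analytically to the upper half-plane. Its differential is imaginary along $(0,r)$ and the unit circle, and real along $(-1,0)$ and $(r,1)$. Taking real parts and reflecting extends $\omega_r$ continuously to the closed unit disk. The extension is harmonic off $[0,r]$, equals one there, and vanishes on the circle.

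The two-constants theorem (Ransford, 1995) now states that a polynomial $f$ bounded by $C_0$ on the disk and by $\varepsilon$ on $[0,r]$ satisfies
$$|f(z)|\le C_0(\varepsilon/C_0)^{\omega_r(z)}.\tag{A.6}$$
We also have
$$-\omega_r'(1)=\frac1{(1-r)K(r)},\qquad K(r)=\frac\pi{2\operatorname{AGM}(1,r)}.\tag{A.7}$$
For the second identity, the substitution $t\mapsto1/t$ shows that $K(r)$ is half the integral over $[r,1/r]$. It is therefore the complete elliptic integral of modulus $\sqrt{1-r^2}$, and Gauss's formula applies.

The last lemma is a standard discretization of an equilibrium measure (see Saff and Totik, 1997).

**Lemma 3.** *There are finite products $B(z)=\prod_l(z-x_l)/(1-x_lz)$, with $x_l\in[0,r]$, and numbers $\Lambda\to\infty$, such that*
$$\max_{[0,r]}|B|\le e^{-(1-o(1))\Lambda},\qquad\frac{B'(1)}\Lambda\to-\omega_r'(1),\qquad-\frac{\log B(x)}\Lambda\to\omega_r(x)\quad(r<x<1).$$

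*Proof.* Let $\mathcal G(z,t)=\log|(1-tz)/(z-t)|$. Computing the jump of the normal derivative of $\omega_r$ across $[0,r]$ gives the Green representation
$$\omega_r(z)=\int_0^r\mathcal G(z,t)\,\nu(dt),\qquad\nu(dt)=\frac{dt}{\pi K(r)\sqrt{t(r-t)(1-rt)}}.$$
Divide $[0,r]$ into intervals of equal $\nu$-mass $1/\Lambda$, and choose one $x_l$ in each. The two limits follow from convergence of Riemann sums, using $B'(1)=\sum_l(1+x_l)/(1-x_l)$.

For $x\in[0,r]$, the function $\mathcal G(x,\cdot)$ is nonnegative and decreases away from $x$. Compare its value at each $x_l$ with its integral over the next interval away from $x$. This shows that $-\Lambda^{-1}\log|B(x)|$ is at least $\omega_r(x)=1$ minus the integral over at most three intervals. That integral tends to zero uniformly by Hölder's inequality, since the density of $\nu$ lies in $L^{3/2}$ and $\mathcal G(x,\cdot)$ is bounded in $L^3$. ∎

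### A.5 Proof of Theorem 1

Write $K=K(q)$. By (A.7), the first claim is $\mathcal E_{\rm ord}\sim\mu pK/\log N$.

**Upper bound with the order.** Fix $\delta\in(0,1)$. Apply Lemma 1 with $w_k=(k-1+\delta)/(\mu+\delta)$ and $\varepsilon=N^{-1/2}\log N$. A feasible $G$ is bounded by $(\mu+\delta)/\delta$ on the unit disk and by $\varepsilon$ on $[0,q]$.

Put $f(z)=G(z)/z$, and fix a contour around $[0,q]$ on which $\omega_q\ge1-\delta$. By (A.6) and Cauchy's formula, $|f'|\le C\varepsilon^{1-\delta}$ on $[0,q]$. On the unit disk,
$$|f'|\le\sum_k(k-1)|c_k|\le\mu+\delta.$$
Applying (A.6) to $f'$ gives
$$G(1)=f(q)+\int_q^1f'\le\frac\varepsilon q+(\mu+\delta)\int_q^1(C\varepsilon^{1-\delta})^{\omega_q(x)}dx.$$
The function $\omega_q$ is positive on $[q,1)$, and $\omega_q(x)\sim(1-x)/(pK)$ as $x\to1$. Laplace's method yields
$$\Omega\le(1+o(1))\frac{2(\mu+\delta)pK}{(1-\delta)\log N}.$$
The last term in Lemma 1 is $o(1/\log N)$. Letting $\delta\downarrow0$ proves the upper bound.

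**Lower bound with the order.** Fix $\eta\in(0,1)$. By Lemma 3 and continuity, we can fix $B$ and $q'\in(q,1)$ such that, with $d=B'(1)$ and $\beta=\max_{[0,q']}|B|$,
$$\frac{d+1/2}{\log(1/\beta)}\le\frac{1+\eta}{pK}.\tag{A.8}$$
Take even integers $m\sim(1+\eta)\log N/\{2\log(1/\beta)\}$, and define
$$g(z)=B(z)^m\Big(\frac{1+z}2\Big)^m=\sum_{l\ge0}g_lz^l.$$
We show that these coefficients are nearly a probability distribution. This is a version of the stability of convolution powers studied by Thomée (1965).

Let $\Delta_l$ be the coefficients of $g(z)-z^{\lfloor dm\rfloor}\{(1+z)/2\}^m$, and put $l_0=\lfloor dm\rfloor+m/2$. On the unit circle, $B(e^{\mathrm ix})=e^{\mathrm i\phi(x)}$, where $\phi$ is smooth and odd and $\phi'(0)=d$. Thus
$$E(x):=\sum_l\Delta_le^{\mathrm i(l-l_0)x}=\cos^m(x/2)\,\{e^{\mathrm i\psi(x)}-1\},\qquad\psi(x)=m\phi(x)-\lfloor dm\rfloor x.$$
For $|x|\le\pi$, we have $|\psi|\le|x|+Cm|x|^3$, $|\psi'|\le1+Cmx^2$, and $\cos(x/2)\le e^{-x^2/8}$. It follows that $\sqrt m\,|E|+|E'|\le Ce^{-mx^2/32}$. Parseval's identity gives
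$$\sum_l\{m+(l-l_0)^2\}\Delta_l^2=O(m^{-1/2}).$$
Since $\sum_l\{m+(l-l_0)^2\}^{-1}=O(m^{-1/2})$, the Cauchy–Schwarz inequality gives $\sum_l|\Delta_l|=O(m^{-1/2})$. Splitting the next sum at $l_0/2$ also gives
$$\sum_l\frac{|\Delta_l|}{l+1}\le\frac2{l_0}\sum_l|\Delta_l|+C\Big(\sum_{l<l_0/2}\Delta_l^2\Big)^{1/2}=O(m^{-5/4}).$$
The comparison coefficients form the law of $\lfloor dm\rfloor+\mathrm{Binomial}(m,1/2)$. Therefore
$$\sum_l|g_l|\to1,\qquad\sum_l\frac{g_l}{l+1}\sim\sum_l\frac{|g_l|}{l+1}\sim\frac1{(d+1/2)m}.$$

Now set $G(z)=(1-\eta)\mu\int_0^zg$. Then $\sum_k|c_k|\to0$ and $\sum_kk|c_k|\to(1-\eta)\mu$. Moreover,
$$N\int_0^{q'}(G')^2\le\mu^2N\beta^{2m}\to0.$$
Since $g$, $g'$ and $g''$ are $O(m^2)$ on the circle, Parseval and Cauchy–Schwarz give $\sum_kk^2|c_k|=O(m^2)$. By Chebyshev's inequality, the nominal number of missing edges is at most $\mu N$ with probability tending to one. Lemma 2 and (A.8) yield
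$$\mathcal E_{\rm ord}(\mathcal C_\mu)\ge(1-o(1))\frac{1-\eta}{(1+\eta)^2}\,\frac{\mu pK}{\log N}.$$
Let $\eta\downarrow0$. This bound also holds when the $F_i$ are observed.

**Known network.** For the upper bound, put $k_0=\lfloor(1-\eta)\log N/\log(1/q)\rfloor$ and use
$$\frac1N\sum_i\big(Y_i-\tfrac12\big)\Big\{\frac{Z_{e(i)}}p-\frac{U_i}{q^{k_i}}\mathbb I\{k_i\le k_0\}\Big\}.$$
At most $\mu N/k_0$ alters have $k_i>k_0$, so the absolute bias is at most $\mu/(2k_0)$. The first part has variance $O(1/N)$. In the second, each dependent pair has $a/h\ge1/(2k_0)$, so there are at most $2k_0sN$ such pairs. Each covariance is at most $q^{-k_0}\le N^{1-\eta}$. The standard deviation is therefore $o(1/\log N)$.

For the lower bound, use the priors of Lemma 2 with
$$G(z)=(1-\eta)\mu z^k/k,\qquad k=\lceil\log N/\log(1/q')\rceil.$$
As above, they lie in $\mathcal C_\mu$ with probability tending to one. When $n_0/n\le q'$, the expected number of unexposed type-$k$ alters is at most $\mu/k\to0$. If there are none, the data agree under the two priors, including the whole network. The last step of Lemma 2 gives the lower bound $(1-o(1))G(1)/2$. Letting $\eta\downarrow0$ and $q'\downarrow q$ proves the second equivalence.

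**The ratio.** The limiting ratio is $\pi\operatorname{LM}(1,q)/\operatorname{AGM}(1,q)$, where $\operatorname{LM}(1,q)=p/\log(1/q)$ is the logarithmic mean. For distinct positive arguments,
$$\operatorname{LM}<\operatorname{AGM}<\tfrac\pi2\operatorname{LM}$$
(Carlson and Vuorinen, 1991; Vamanamurthy and Vuorinen, 1994). The ratio thus lies in $(2,\pi)$. ∎

### A.6 Proof of Theorem 2

Apply Lemma 1 with $w_k=R^{k-1}/\Gamma$ and $\varepsilon=N^{-1/2}$. For feasible $G$, the polynomial $G(Rz)$ is bounded by $R\Gamma$ on the unit disk and by $\varepsilon$ on $[0,q/R]$. By (A.6), $\Omega\le R\Gamma\varepsilon^\gamma$. This proves the upper bound.

For the lower bound, fix $0<\eta<1-\gamma$. Lemma 3 with $r=q/R$ provides $B$ and $q'\in(q,1)$ such that
$$B(1/R)\ge\beta^{\gamma+\eta},\qquad\beta=\max_{[0,q'/R]}|B|.$$
Let $m=\lceil\log N/\{2\log(1/\beta)\}\rceil$ and $G(z)=m^{-2}zB(z/R)^m$.

The derivative of $B^m$ is $O(m)$ on the unit circle. By Parseval and Cauchy–Schwarz, the coefficients of $B^m$ have absolute sum $O(m)$. Hence $\sum_kR^{k-1}|c_k|=O(1/m)$. This verifies the coefficient conditions of Lemma 2 and, by Markov's inequality, the degree restriction. On $[0,q']$, we have $|G'|=O(\beta^m/m)=o(N^{-1/2})$. Finally, $G(1)\ge N^{-(\gamma+\eta)/2-o(1)}$. Apply Lemma 2 and let $\eta\downarrow0$. ∎

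### A.7 Proof of Proposition 4

Use the priors of Lemma 2 with $G(z)=cz(z-q)^2$, where $0<c<\min(1/8,\mu/4)$, and let $e(i)$ be the first draw. At least half of the prior mass is on background alters. The recruiters are independent and uniform, so $Q\le sN$ with probability tending to one. By the law of large numbers, so is $m^a\le\mu N$.

For each untreated ego, the difference of probabilities is now $\delta_l=c(n_0/n-q)^2/n$. The first inequality in (A.5) gives
$$N\chi^2\le8c^2N(n_0/n-q)^4=o_P(1).$$
The last step of Lemma 2 bounds the minimax error below by $(1-o(1))cp^2/2$. ∎

### A.8 Proof of Proposition 5

Under either recruitment scheme, (1) shows that the conditional mean of $r_i$ given recruitment is $q^{k_i-1}\tau_i$.

For (a), let $k_i'\in[1,k_i]$ be the size of the subset. Then $\mathbb EV_i=q^{k_i'}\in[q^{k_i},q]$, and $\ell_i=q^{k_i-k_i'}\lambda_{k_i'}(v_D)$. Corollary 1 places $\ell_i$ in $[q^{k_i-1},1]$.

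For (b), contact $i$ enrolls by time $t\le1$ with probability $1-(1-\alpha t)^{k_i}$. Its expected contribution to $N^*$ is therefore
$$q^{k_i}\tau_i\Big\{1-\Big(\frac{1-\alpha}q\Big)^{k_i}\Big\}=\{q^{k_i}-(1-\alpha)^{k_i}\}\tau_i.$$
It enrolls between times $p/\alpha$ and $1$ with probability $q^{k_i}-(1-\alpha)^{k_i}$, which is its expected contribution to $L^*$. ∎
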